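# Tight Bounds for Training-Free Distillation of Offline RL and Supervised Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Dataset distillation replaces a training set by a small synthetic set on which every model has nearly the same loss. Loss matching does this without training, by comparing the two sets on randomly sampled models. For the Bellman loss of linear action-value predictors over a general feature map in $\mathbb R^d$, the known guarantee needs $\exp(O(d\log d))$ models. We prove that for any feature map with a bounded number of actions, $\tilde O(d)\cdot 2^{O(1/\varepsilon)}$ Gaussian models suffice for accuracy $\varepsilon$. We also prove that $d\cdot 2^{\Omega(1/\varepsilon)}$ models are necessary, however they are chosen, once $d\ge C/\varepsilon$. More generally, if the features available at a state have rank $\kappa$ and Gaussian width $\omega$, the optimal exponent is $\Theta(\min\{\omega\sqrt\kappa/\varepsilon,\ \omega^2/\varepsilon^2\})$.

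We then treat neural networks. For two-layer ReLU regression, $\tilde O(d)\cdot 2^{O(1/\varepsilon)}$ randomly initialized networks suffice, and the exponent is again optimal. For norm-bounded ReLU $Q$-networks of any fixed depth and unlimited width, we match a quantile of the loss differences. At fixed accuracy, $\tilde O(d)$ random networks then yield a synthetic set that is within $\varepsilon$ of the best one of its size.

## 1 Introduction

Offline reinforcement learning (RL) learns from logged transitions, and the same log is often used to train many models. It is therefore useful to compress the log once. Dataset distillation (DD) does so by optimizing a small synthetic dataset. Its cheapest versions never train a model. They sample models at random and adjust the synthetic data until it resembles the training data on those models [3].

It is not clear why this should work. A random model in high dimension is almost orthogonal to any trained one, and the synthetic data is optimized against the very models that test it. Gupta, Saket and Raghuveer [1] gave an explanation for linear regression, where the loss is a polynomial in the model and $\tilde O(d^2)$ samples suffice. The Bellman loss contains a maximum over actions, and for general feature maps their bound is $\exp(O(d\log d))$. They recover $\tilde O(d^2)$ when the feature map is a state term plus an action term, but then a linear predictor has the same greedy action in every state. They leave general feature maps and neural networks as open problems.

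**Our Contributions.** We bound the number of random models needed in both settings.

**Offline RL with general feature maps.** At fixed accuracy, the objective of [1] needs a number of Gaussian models that is nearly linear in $d$ and polynomial in the number of actions. Continuous action spaces are also covered.

**A matching lower bound.** Our bound is exponential in $1/\varepsilon$, and we show that its exponent is optimal up to a constant factor, for all ranks and widths. In particular, $2^{\Omega(d)}$ models are necessary at accuracy of order $1/d$, even with two actions.

**Two-layer networks.** The same objective, evaluated on randomly initialized ReLU networks, controls the loss of every norm-bounded two-layer network. The exponent $1/\varepsilon$ cannot be improved by matching gradients, features or any other data-independent statistics.

**Deep networks and synthetic sets of any size.** Replacing the mean square by a quantile gives a training-free objective whose minimizer is nearly optimal among synthetic sets of its size. This holds for linear predictors and for deep $Q$-networks of unlimited width.

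## 2 Previous Related Work

**Dataset Distillation.** DD was introduced in [2], and matching on untrained networks in [3]. Guarantees are known for kernel ridge regression [4] and for gradient-based distillation of multi-index tasks [5]. The work [6] studies the kernel discrepancy attained by distribution matching, and [7] studies private synthetic data for two-layer ReLU queries. These works do not ask how many random models control the loss of all models.

**Offline RL.** The methods of [8, 9] distill through behavioral cloning. Bellman loss matching is due to [1], which gives the only earlier bound we know on its number of models.

**Random versus worst-case neurons.** These are compared in [10], and [11] separates the two associated probability metrics exponentially in the dimension. The quantity $2^{\Theta(1/\varepsilon)}$ is familiar from kernel methods for ReLUs [12] and from lower bounds for generalized linear methods [13]. Our two-layer theorem is the distillation counterpart of those results, and its lower bound is a short deduction from [15, 16]. Radial bump functions built from ReLUs appear in [14]. The main new ingredients here are a dimension-free anti-concentration inequality with the optimal dependence on rank and width (Lemma B.1), and a construction that matches it (Lemma C.2).

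## 3 Problem Definition

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B^d$ for the unit ball, $g$ for a standard Gaussian vector and $\Phi$ for the normal distribution function. The letters $C,c$ denote positive absolute constants.

**Offline RL Dataset Distillation.** We use the setting of [1], normalized so that $\phi(s,a)\in\mathcal B^d$ and the rewards and the discount $\gamma$ lie in $[0,1]$. A dataset is a finite list of transitions $z=(s,a,r,s')$ from a set $\mathcal Z$, which includes all permitted synthetic transitions. A model $\theta=(v,\lambda)\in\mathbb R^{d+1}$ consists of a predictor and a reward scale. Its loss is
$$\ell_z(\theta)=\Big(\lambda r+\gamma\sup_{a'\in\mathcal A}\langle v,\phi(s',a')\rangle-\langle v,\phi(s,a)\rangle\Big)^2 .$$
The *gap* between two datasets and their *error* are
$$F_{D,D'}(\theta)=\mathbb E_{z\leftarrow D}\,\ell_z(\theta)-\mathbb E_{z\leftarrow D'}\,\ell_z(\theta),\qquad \mathrm{err}(D,D')=\sup_{\|v\|\le1}|F_{D,D'}(v,1)| .$$
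The goal is $\mathrm{err}(D_{\rm train},D_{\rm syn})\le\varepsilon$; the parameter $\Delta$ of [1] is $\varepsilon^2$. We call the models on which the gap is evaluated *probes*.

*Parameters of a feature map.* Let $K_s=\{\phi(s,a):a\in\mathcal A\}$. We use three upper bounds.

- The *rank* $\kappa\ge1$: every $K_s$ spans at most $\kappa$ dimensions.
- The *width* $\omega$: for every $s$, $\mathbb E\sup_{y\in K_s}\langle g,y\rangle^2\le\omega^2$. We may and do take $1\le\omega\le\sqrt\kappa$.
- The *covering exponent* $p\ge 1$: for every $\tau\in(0,1]$, the set $\mathcal Z$ has a $\tau$-net of size at most $(3/\tau)^p$.

Here the distance between two transitions is the largest of the distances between their vectors $\phi(s,a)$, their rewards, and their sets $K_{s'}$ (in the Hausdorff sense).

With $A$ actions, *every* feature map admits
$$\kappa=A,\qquad \omega^2=\min\{A,4\log 2A\},\qquad p=(A+1)d+1. \tag{1}$$
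Suppose instead that states and actions lie in a ball of radius $B_0$ in $\mathbb R^{d_0}$ and that $\phi$ is $\Lambda$-Lipschitz, as in [1]. Then $p$ and $\omega^2$ are $O(d_0\log(2+\Lambda B_0))$, by the volume bound and Dudley's inequality.

**Neural Networks.** Let $\mathcal N_L$ be the class of ReLU networks $f:\mathcal B^d\to\mathbb R^A$,
$$f(s)=W_L(W_{L-1}\cdots(W_1s)_+\cdots)_+,\qquad \prod_l\|W_l\|_F\le1,$$
with hidden layers of any width. States are now points of $\mathcal B^d$, and the loss is $(r+\gamma\max_{a'}f(s')_{a'}-f(s)_a)^2$. The error is the supremum of the absolute gap over $\mathcal N_L$. Supervised regression on points $(x,y)\in\mathcal B^d\times[0,1]$ is the case $A=1$, $\gamma=0$.

## 4 Our Results

Throughout, $\varepsilon,\delta\in(0,1)$ and
$$\Psi:=\min\Big\{\frac{\omega\sqrt\kappa}{\varepsilon},\ \frac{\omega^2}{\varepsilon^2}\Big\}.$$

**Offline RL Dataset Distillation.** Our first theorem uses the probes and the objective of Algorithm 2 in [1].

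**Theorem 4.1.** *Let $\theta_1,\dots,\theta_k$ be iid $N(0,I_{d+1})$, where $k\ge e^{C\Psi}\big(p\log 2d+\log\frac1\delta\big)$. With probability at least $1-\delta$, all pairs of datasets $D,D'$, of any sizes, satisfy*
$$\frac1k\sum_{j=1}^kF_{D,D'}(\theta_j)^2\le e^{-C\Psi}\quad\Longrightarrow\quad \mathrm{err}(D,D')\le\varepsilon .$$

**Lower Bound.** Say that a set of probes *fails* if there are two datasets whose gap is exactly zero on every probe and whose error exceeds $\varepsilon$.

**Theorem 4.2.** *Let $\varepsilon\le c$ and $\gamma\in[1/2,1]$.*

*(a) Let $\kappa\geq 1$ be an integer, $1\le\omega\le\sqrt\kappa$ and $d\ge C\Psi$. There is a bilinear feature map with rank $\kappa$, width $\omega$ and $p=O(d\Psi)$ for which every set of at most $d\,e^{c\Psi}$ probes fails.*

*(b) Let $A\ge2$. Put $\Psi_A=\min\{\sqrt A/\varepsilon,1/\varepsilon^2\}$ if $A<\varepsilon^{-3}$, and $\Psi_A=(\log A)/\varepsilon^2$ otherwise. If $d\ge C\Psi_A$, there is a feature map with $A$ actions for which every set of at most $d\,e^{c\Psi_A}$ probes fails.*

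Thus the worst-case number of probes is $p\,e^{\Theta(\Psi)}$ up to a factor $\log d$, and Gaussian probes attain it. With $A$ actions, the factor $A$ in (1) is at most $e^{\Psi}$. The number of probes is then $\tilde\Theta(d)$ times an exponential, whose exponent is bounded as follows, up to constants.

| Actions | Upper bound | Lower bound |
|---|---|---|
| $2\le A=O(1)$ | $1/\varepsilon$ | $1/\varepsilon$ |
| any $A\ge2$ | $\min\{\sqrt{A\log A}/\varepsilon,\ (\log A)/\varepsilon^2\}$ | $\min\{\sqrt A/\varepsilon,\ 1/\varepsilon^2\}$ |
| $A\ge\varepsilon^{-3}$ | $(\log A)/\varepsilon^2$ | $(\log A)/\varepsilon^2$ |

**Two-layer networks.** Fix any $w\ge2$. A probe is now a scale $\lambda\sim N(0,1)$ together with a network $f(x)=w^{-1/2}\sum_{i\le w}\xi_i\langle g_i,x\rangle_+$. The $\xi_i$ are uniform signs and the $g_i$ are standard Gaussian, all independent. The loss of the probe is $(f(x)-\lambda y)^2$.

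**Theorem 4.3.** *Consider regression with the class $\mathcal N_2$.*

*(a) Sample $k\ge e^{C/\varepsilon}(d\log wd+\log\frac1\delta)$ such probes. With probability at least $1-\delta$, any two datasets whose mean squared gap on the probes is at most $e^{-C/\varepsilon}$ have error at most $\varepsilon$.*

*(b) Let $\varepsilon\le c$, $d\ge1/\varepsilon$ and $k\le2^{c/\varepsilon}$. For any real functions $\chi_1,\dots,\chi_k$ of a data point, there are two weighted datasets on which each $\chi_j$ has the same mean and whose error exceeds $\varepsilon$.*

**Deep networks and synthetic sets of any size.** Let $\mathrm{OPT}_m$ be the infimum of $\mathrm{err}(D_{\rm train},D)$ over datasets $D$ of size $m$. In the algorithm below, $\lambda=1$ and only the predictor's weights are random. We write $\bar F$ for the gap of the clipped loss $\bar\ell=\min\{\ell,9\}$. Clipping does not affect any model in our classes.

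> **Algorithm 1: Quantile Loss Matching**
>
> **Input:** $D_{\rm train}$, $m$, $k$, $\varepsilon$, a radius $R$ and a scale $\sigma$.
> 1. Sample iid weight vectors $\theta_1,\dots,\theta_k\sim N(0,\sigma^2I)$. Put $\alpha=1-\Phi(R/\sigma)$.
> 2. Let $\mathrm{obj}(D)$ be the $\lceil\alpha k\rceil$-th largest of the numbers $|\bar F_{D_{\rm train},D}(\theta_j)|$.
> 3. Output any $D_{\rm syn}$ that minimizes $\mathrm{obj}$ over datasets of size $m$ to within $\varepsilon/10$.

**Theorem 4.4.** *For every $D_{\rm train}$ and $m$, with probability at least $1-\delta$, Algorithm 1 achieves*
$$\mathrm{err}(D_{\rm train},D_{\rm syn})\le\mathrm{OPT}_m+\varepsilon$$
*in each of the following cases.*

*(a) Linear predictors, with $R=1$, $\sigma=c\varepsilon/\omega$ and $k\ge e^{C\omega^2/\varepsilon^2}(p\log2d+\log\frac1\delta)$.*

*(b) The class $\mathcal N_L$ for $L\ge2$. Here the probes have depth $L$ and hidden width $w=\lceil(48L/\varepsilon)^2\rceil$, and we take $R=\sqrt L$, $\sigma=c\varepsilon/(L\sqrt{w+\log A})$ and*
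$$k\ge e^{CL^5/\varepsilon^4}A^{CL^3/\varepsilon^2}\Big(d\log 2d+\log\frac1\delta\Big).$$

**Discussion of Our Results.** Theorem 4.1 holds for all datasets at once, so it certifies the output of any optimizer that has seen the probes. Its tolerance is attainable at a size independent of $d$, since a uniform subsample of size $m$ has expected objective $O(\omega^4/m)$. The subsample is then accurate too, so the point is not the existence of small accurate datasets. The theorems say when optimizing synthetic data against random models is sound. Theorem 4.4 adds that such optimization captures, up to $\varepsilon$, any advantage that synthetic data has over subsampling.

There is no conflict with the $\Omega(d^2)$ lower bound of [1], which concerns $\varepsilon\approx1/d$. At $\varepsilon=C/d$, Theorem 4.2(b) gives $2^{\Omega(d)}$ for two actions. Hence the $\tilde O(d^2)$ guarantee of [1], with its logarithmic dependence on $\varepsilon$, cannot extend to general feature maps.

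We bound the number of models and do not claim that the objectives can be minimized efficiently. Contrary to a statement in [1], even the regression objective is not convex in the synthetic points: with one point in one dimension it can equal $(1-x^2)^2$.

**Organization of the Paper.** Section 5 outlines the arguments. Appendix A collects standard tools, and Appendices B to E prove the four theorems in order.

## 5 Overview of our Techniques

**Proof Outline of Theorem 4.1.** Suppose the gap $F$ equals $\varepsilon$ at $\theta_0$. Shifting a Gaussian probe by $t\theta_0$ costs a factor $e^{O(t^2)}$ in any dimension. By homogeneity, the shifted probe sees $F$ at $\theta_0+g/t$. The noise $g/t$ is long, but each transition feels only $O(\omega/t)$ of it. Taking $t\approx\omega/\varepsilon$ gives the exponent $\omega^2/\varepsilon^2$.

To do better, we let $\zeta=t^2$ be complex. Each transition depends on only $\kappa+2$ directions, so the shifted mean grows slowly in the half-plane $\mathrm{Re}\,\zeta>0$. Jensen's inequality on a disc tangent to the imaginary axis then gives the exponent $\omega\sqrt\kappa/\varepsilon$.

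**Proof Outline of Theorem 4.2.** We average a maximum of linear functions over the rotations of a hidden $n$-dimensional subspace. Outside a $45^\circ$ cone, the average is exactly a polynomial in one parameter of the transition, and its low-order terms are missing. A signed measure that annihilates such polynomials gives a gap supported inside the cone. The missing terms let it keep height $\varepsilon$ up to $n\approx\Psi$. Finally, the cone can be placed so as to avoid any $d\,e^{cn}$ probes.

**Proof Outline of Theorem 4.3.** The squared loss of a two-layer network involves at most two neurons at a time. The random signs make the resulting terms orthogonal, and the inequality behind Theorem 4.1 applies to each of them. Part (b) follows from an approximate rank bound.

**Proof Outline of Theorem 4.4.** For most $g$, adding $\sigma g$ barely changes the gap anywhere on the ball of radius $R$. Gaussian isoperimetry and the shift inequality then show that one specific quantile of the random gap is close to its supremum. Sampling neurons reduces wide networks to narrow ones.

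## 6 Conclusions

The cost of training-free loss matching is nearly linear in the dimension and exponential in the inverse accuracy. We determined the exponent in terms of rank and width for the Bellman loss, and also for two-layer regression. In terms of the number of actions alone, our exponents differ by a factor of at most $O(\log A)$ when $1\ll A<\varepsilon^{-3}$. We do not know the optimal exponent for deep networks. Efficient minimization of the objectives also remains open.

## A Preliminaries for Appendix

### A.1 Gaussian inequalities

**(G1)** Suppose $\Pr[g\in G]\ge\Phi(1)$, and let $\mathcal B$ be the unit ball. Then $\Pr[g\in G+t\mathcal B]\ge\Phi(1+t)$ by isoperimetry [17], and $\Pr[g\in G+h]\ge\Phi(1-\|h\|)$ by the shift inequality [18].

**(G2)** For any vectors $v_j$, $\Pr[|\langle g,v_j\rangle|\le\tau\text{ for all }j]\ge\prod_j\Pr[|\langle g,v_j\rangle|\le\tau]$ [19].

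**(G3)** In $\mathbb R^n$, each of the events $\|g\|^2\le n/4$ and $\|g\|^2\ge4n$ has probability at most $e^{-0.3n}$. For a unit vector $v\in\mathbb R^d$ and the projection $P_E$ onto a uniformly random $n$-dimensional subspace, $\Pr[\|P_Ev\|^2\le n/(4d)]\le e^{-0.3n}$ [20].

### A.2 Uniformity over datasets

A *mixture* of functions $\ell_i$ is a finite sum $\sum_i c_i\ell_i$ with $\sum_i|c_i|\le2$. Every gap is a mixture of losses. The next lemma is the convex hull argument of [21]. We write $\|\cdot\|_{\psi_1}$ for the subexponential norm.

**Lemma A.1.** *Let $\theta$ be random, and let $(\ell_z)$ be indexed by a set with covering exponent $p$. Let $K,\bar J,\Lambda\ge1$ and $\alpha\in(0,1)$. Assume that $\|\ell_z(\theta)\|_{\psi_1}\le K$, and that $|\ell_z(\theta)-\ell_{z'}(\theta)|\le J(\theta)\,\mathrm{dist}(z,z')$ with $\mathbb EJ\le\bar J$. Let $\psi:\mathbb R\to[0,1]$ be $\Lambda$-Lipschitz. Draw*
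$$k\ge C(\Lambda K/\alpha)^2\big(p\log(3\Lambda\bar J/\alpha)+\log(1/\delta)\big)$$
*iid copies $\theta_j$ of $\theta$. With probability at least $1-\delta$, every mixture $F$ satisfies $\frac1k\sum_j\psi(F(\theta_j))\ge\mathbb E\psi(F(\theta))-\alpha$.*

*Proof.* Let $\xi_j$ be uniform signs, and put $\mathfrak R=\mathbb E\sup_z|\frac1k\sum_j\xi_j\ell_z(\theta_j)|$. The same supremum over mixtures has mean at most $2\mathfrak R$. By bounded differences, symmetrization and contraction, the largest one-sided deviation is at most $4\Lambda\mathfrak R+\sqrt{\log(1/\delta)/(2k)}$ with probability $1-\delta$. Passing to a $\tau$-net and applying Bernstein's inequality on it gives
$$\mathfrak R\le\tau\bar J+CK\Big(\sqrt{\tfrac{p\log(3/\tau)}k}+\tfrac{p\log(3/\tau)}k\Big).$$
Take $\tau=\alpha/(16\Lambda\bar J)$. ∎

## B Proof of Theorem 4.1

### B.1 Anti-concentration for a fixed gap

Write $\|F\|_2=(\mathbb EF(g)^2)^{1/2}$.

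**Lemma B.1.** *Let $\|\theta_0\|^2\le2$. Let $F=\sum_ic_i\ell_i$ be a mixture of continuous functions, each positively homogeneous of degree two. Suppose each $\ell_i$ depends only on the projection onto a subspace $V_i$ of dimension $n_i\le\kappa+2$, and that*
$$\mathbb E|\ell_i(\theta_0+\sigma g)-\ell_i(\theta_0)|\le18\sigma\omega+9\sigma^2\omega^2\qquad\text{for all }\sigma>0. \tag{2}$$
*If $|F(\theta_0)|\ge\varepsilon$, then $\|F\|_2\ge e^{-C\Psi}$.*

*Proof.* After multiplying $F$ by a number in $[-1,1]$, we may assume $F(\theta_0)=\varepsilon$. Put $\eta=\|F\|_2$ and $Z=(100\omega/\varepsilon)^2$. The function
$$H(t)=\mathbb E\big[F(g)\,e^{t\langle g,\theta_0\rangle-t^2\|\theta_0\|^2/2}\big]$$
is entire, and Cauchy–Schwarz gives
$$|H(t)|\le\eta\,e^{|t|^2\|\theta_0\|^2/2}\le\eta\, e^{|t|^2}. \tag{3}$$
For real $t>0$ we have $H(t)=\mathbb EF(g+t\theta_0)=t^2\,\mathbb EF(\theta_0+g/t)$. Define $h(\zeta)=H(\sqrt\zeta)/\zeta$ for $\mathrm{Re}\,\zeta>0$. For real $\zeta>0$,
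$$h(\zeta)-\varepsilon=\sum_ic_i\Big(\frac\zeta{2\pi}\Big)^{n_i/2}\int_{V_i}\big(\ell_i(\theta_0+y)-\ell_i(\theta_0)\big)e^{-\zeta\|y\|^2/2}\,dy .$$
The $\ell_i$ grow at most quadratically, so both sides are holomorphic on the right half-plane and agree there. The modulus of the kernel is $(|\zeta|/\mathrm{Re}\,\zeta)^{n_i/2}$ times the Gaussian density of variance $1/\mathrm{Re}\,\zeta$. Hence (2) gives
$$|h(\zeta)-\varepsilon|\le2\Big(\frac{|\zeta|}{\mathrm{Re}\,\zeta}\Big)^{\kappa/2+1}\Big(\frac{18\omega}{\sqrt{\mathrm{Re}\,\zeta}}+\frac{9\omega^2}{\mathrm{Re}\,\zeta}\Big). \tag{4}$$

*The exponent $\omega^2/\varepsilon^2$.* By (4), $|h(Z)|\ge\varepsilon/2$. By (3), $\eta e^Z\ge Z\varepsilon/2\ge1$. So $\eta\ge e^{-Z}$.

*The exponent $\omega\sqrt\kappa/\varepsilon$.* If $\eta\ge1$ we are done. Otherwise write $\eta=e^{-2R}$, where $0<R\le Z/2$. The function $G(\zeta)=H(\sqrt\zeta)/(3Z\varepsilon)$ is holomorphic in the disc $|\zeta-Z|<Z$ and continuous on its closure. It satisfies $|G(Z)|\ge1/6$.

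Parametrize the boundary circle by $\zeta=Z(1+e^{2i\vartheta})=2Z\cos\vartheta\,e^{i\vartheta}$, with $|\vartheta|<\pi/2$. There $\mathrm{Re}\,\zeta=2Z\cos^2\vartheta$, and (4) gives $|h(\zeta)|\le\frac32\varepsilon(\sec\vartheta)^{\kappa/2+3}$. Therefore
$$\log|G(\zeta)|\le(\kappa/2+2)\log\sec\vartheta .$$
The angles with $\pi/2-|\vartheta|\le R/(2Z)$ have total length $R/Z$. For them $|\zeta|\le R$, so (3) and $3Z\varepsilon\ge1$ give $\log|G(\zeta)|\le-R$.

The function $\log\sec\vartheta$ is nonnegative, and its mean over $(-\pi/2,\pi/2)$ is $\log2$. Since $\log|G|$ is subharmonic,
$$-\log6\le\log|G(Z)|\le(\kappa/2+2)\log2-\frac{R^2}{\pi Z}.$$
Thus $R^2\le12\kappa Z$, that is, $\eta\ge e^{-C\omega\sqrt\kappa/\varepsilon}$. ∎

### B.2 Completing the proof

For a transition $z$, define the seminorm
$$N_z(v,\lambda)=|\lambda|+|\langle v,\phi(s,a)\rangle|+\sup_{y\in K_{s'}}|\langle v,y\rangle| .$$
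It is $3$-Lipschitz, and $\|N_z\|_2\le2+\omega\le3\omega$. The residual inside $\ell_z$ changes by at most $N_z(y)$ when $\theta$ changes by $y$. At $\theta_0=(v,1)$ with $\|v\|\le1$, the residual has modulus at most $3$. Hence
$$|\ell_z(\theta_0+y)-\ell_z(\theta_0)|\le6N_z(y)+N_z(y)^2,$$
which gives (2). The loss is homogeneous of degree two and depends on at most $\kappa+2$ directions. By Lemma B.1, any two datasets with error above $\varepsilon$ have a gap $F$ with $\|F\|_2\ge e^{-C\Psi}$.

Since $\ell_z\le N_z^2$, Gaussian concentration gives $\|\ell_z(g)\|_{\psi_1}\le C\omega^2$. Let $\psi(x)=\min\{x^2,1\}$. From $x^2\le\sqrt{\psi(x)}\,(1+x^2)$ and Cauchy–Schwarz,
$$\|F\|_2^2\le C\omega^4\sqrt{\mathbb E\psi(F(g))}.$$
As $\omega^2\le\Psi$, we get $\mathbb E\psi(F(g))\ge3\alpha$, where $\alpha=e^{-C_1\Psi}$ for an absolute constant $C_1$.

Residuals are bounded by $3\|\theta\|$ and are $3\|\theta\|$-Lipschitz in $z$. So Lemma A.1 applies with $J=18\|\theta\|^2$, $K=C\omega^2$ and $\Lambda=2$. For the stated $k$, with probability $1-\delta$, every such gap satisfies
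$$\frac1k\sum_jF(\theta_j)^2\ge\frac1k\sum_j\psi(F(\theta_j))\ge2\alpha .$$
This is the contrapositive of the theorem. ∎

## C Proof of Theorem 4.2

Write $h_K(v)=\max_{y\in K}\langle v,y\rangle$ for the support function of a compact set $K$.

### C.1 A gap supported in a cone

The first lemma is a quantitative form of Lorentz's observation on incomplete polynomials [22].

**Lemma C.1.** *Let $1\le q\le N$ be integers, and let $\mathcal P=\{\rho^{q+1}P(\rho^2):\deg P\le N\}$. There is a signed measure $\mu$ on $[0,1]$, of total variation $1$, that annihilates $\mathcal P$ and has $\int\rho\,d\mu\ge q/(66N)$.*

*Proof.* By Hahn–Banach it suffices to show that $\max_{[0,1]}|\rho-\rho^{q+1}P(\rho^2)|\ge q/(66N)$ for every $P$. Put $b=q/(3N)\le1/3$. We may assume that the maximum is at most $b$. Then $|P|\le2b^{-q}$ on $[b^2,1]$. By the extremal property of the Chebyshev polynomial $T_N$, on $[0,b^2]$ we have
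$$|P|\le2b^{-q}\,T_N\Big(\frac{1+b^2}{1-b^2}\Big)\le2b^{-q}\Big(\frac{1+b}{1-b}\Big)^N\le2b^{-q}e^{3bN}=2(e/b)^q .$$
At $\rho=b/(4e)$ this gives $|\rho^{q+1}P(\rho^2)|\le\rho/2$. So the maximum is at least $b/(8e)\ge q/(66N)$. ∎

Put $n=q+2N+2$. Fix an $n$-dimensional subspace $E\subset\mathbb R^d$ and a unit vector $u\perp E$. For a linear isometry $U:\mathbb R^q\to E$ and $\rho\in[0,1]$, define $K(U,\rho)\subset\mathcal B^d$ in one of two ways.

- **(I)** $K(U,\rho)=UT\cup\{\rho\beta u\}$. Here $\beta\in(0,1]$, and $T\subset\mathcal B^q$ is compact with $h_T(y)\ge\beta\|y\|$ for all $y$.
- **(II)** $K(U,\rho)=\{\pm\beta(U+\rho u)\}$. Here $q=1$, $\beta=1/\sqrt2$, and $U$ is viewed as a unit vector.

**Lemma C.2.** *In both cases, the closed convex hull of the functions $\pm h_{K(U,\rho)}$ contains a function $f$ such that*
$$f(u)\ge\frac{\beta q}{66n},\qquad f(v)=0\ \text{ whenever }\ |\langle u,v\rangle|\le\|P_Ev\| .$$

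*Proof.* Let $U$ be uniformly random, and put
$$I_v(\rho)=\mathbb E_U\big[h_{K(U,\rho)}(v)-h_{K(U,0)}(v)\big],\qquad f(v)=\frac12\int I_v\,d\mu .$$
Since $I_u(\rho)=\beta\rho$, we have $f(u)\ge\beta q/(132N)\ge\beta q/(66n)$.

Now let $t=\langle u,v\rangle$ satisfy $|t|\le\|P_Ev\|$. We show that $I_v\in\mathcal P$, which gives $f(v)=0$. If $t=0$ then $I_v=0$. Otherwise scale $v$ so that $\|P_Ev\|=1$, and put $x=\rho t\in[-1,1]$. The vector $Y=U^{\mathsf T}v$ is distributed as $q$ coordinates of a uniform point on $S^{n-1}$. Its density on $\mathcal B^q$ is therefore $c_{n,q}(1-\|y\|^2)^N$.

In case (I), $I_v(\rho)=\mathbb E(\beta x-h_T(Y))_+$, which vanishes if $t<0$. If $t>0$, the integrand is supported where $\|y\|\le x\le1$. Replacing $y$ by $xy$ gives
$$I_v(\rho)=c_{n,q}\,x^{q+1}\int(\beta-h_T(y))_+\,(1-x^2\|y\|^2)^N\,dy\ \in\ \mathcal P .$$

In case (II), $I_v(\rho)=\beta\,\mathbb E(|Y+x|-|Y|)$. As a function of $x\in[-1,1]$, this is even, vanishes at $0$, and has second derivative $2\beta c_{n,1}(1-x^2)^N$. So it equals $x^2P(x^2)$ with $\deg P\le N$. ∎

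### C.2 Hiding the cone from the probes

Let $v_1,\dots,v_k$ be the predictor parts of the probes. All conditions below are homogeneous in each $v_j$. We therefore ignore zero vectors and assume $\|v_j\|=1$. The next argument is Gluskin's [23].

**Lemma C.3.** *Let $\tau\ge2$ and $k\le(d/20)e^{\tau^2/2}$. Every subspace of dimension at least $d/2$ contains a unit vector $u$ with $|\langle u,v_j\rangle|\le3\tau/\sqrt d$ for all $j$.*

*Proof.* Let $g$ be standard Gaussian in the subspace. By (G2), all $|\langle g,v_j\rangle|$ are at most $\tau$ with probability at least $(1-e^{-\tau^2/2})^k\ge e^{-d/10}$. By (G3), $\|g\|^2\le d/8$ with probability at most $e^{-0.15d}$. Normalize a vector that lies in the first event but not in the second. ∎

**Lemma C.4.** *Let $n\ge144$, $d\ge4n$ and $k\le(d/20)e^{n/72}$. There are an $n$-dimensional subspace $E$ and a unit vector $u\perp E$ with $|\langle u,v_j\rangle|\le\|P_Ev_j\|$ for all $j$.*

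*Proof.* Call $v_j$ bad if $\|P_Ev_j\|^2\le n/(4d)$. By (G3), some $E$ has at most $ke^{-0.3n}\le d/4$ bad vectors. Apply Lemma C.3 with $\tau=\sqrt n/6$ to the orthogonal complement of $E$ and the bad vectors. ∎

### C.3 The two datasets

Take $E,u$ from Lemma C.4 and $f$ from Lemma C.2. Apply Carathéodory's theorem to the vector of values of $f$ at $u,v_1,\dots,v_k$. With $M=k+2$, we obtain $\tilde f=\sum_{i\le M}c_ih_{K_i}$ such that $\sum_i|c_i|\le1$, $\tilde f(u)=f(u)$ and $\tilde f(v_j)=0$ for all $j$.

Split the $i$-th term into $\lceil M|c_i|\rceil$ equal parts. Each part has the form $\pm h_{\tau K_i}/M$ with $\tau\in[0,1]$, and there are at most $2M$ parts. After padding with copies of the set $\{0\}$, we can write
$$\tilde f=\frac1M\sum_{l=1}^{4M}e_l\,h_{K'_l},\qquad e_l\in\{\pm1\},\qquad\sum_le_l=0 .$$

Both datasets consist of $4M$ transitions. The $l$-th starts at a state whose features are all zero and ends at a state with feature set $K'_l$. Its reward is $(1+e_l)/2$ in $D$ and $(1-e_l)/2$ in $D'$. Two actions at the zero state supply the two reward values. Then
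$$F_{D,D'}(v,\lambda)=\frac1{4M}\sum_le_l\big(\lambda^2+2\lambda\gamma\,h_{K'_l}(v)\big)=\frac{\lambda\gamma}2\,\tilde f(v).$$
This vanishes on every probe, while $F_{D,D'}(u,1)\ge\beta q/(264n)$.

Suppose $\beta\ge2100\varepsilon$. Let $n$ be the largest integer at most $\beta q/(300\varepsilon)$ with the parity of $q$. Then $n\ge7q-2\ge3q+2$, so $N\ge q$ as required, and the error exceeds $\varepsilon$. Provided $n\ge144$ and $d\ge4n$, every set of at most $(d/20)e^{n/72}$ probes therefore fails. It remains to choose the feature map and the parameters. Let $c_0=10^{-7}$.

**Part (a).** For $\kappa\ge2$, use (I) with
$$q=\min\{\kappa-1,\lfloor c_0\omega^2/\varepsilon^2\rfloor\},\qquad\beta=\omega/\sqrt{2q},\qquad T=\beta\mathcal B^q .$$
For small $\varepsilon$ we have $q\ge\omega^2/2$, so $2100\varepsilon\le\beta\le1$. Moreover $n=\Theta(\omega\sqrt q/\varepsilon)=\Theta(\Psi)$.

Let the states be the matrices $S\in\mathbb R^{d\times(q+1)}$ of operator norm at most $1$. Let $\mathcal A=(T\times\{0\})\cup\{(0,\beta)\}$ and $\phi(S,a)=Sa$. The state $\tau[U,\rho u]$ has feature set $\tau K(U,\rho)$. The rank is at most $q+1\le\kappa$, the squared width is at most $\beta^2(q+1)\le\omega^2$, and $p=O(dq)=O(d\Psi)$.

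For $\kappa=1$, use (II) with states $s\in\mathcal B^d$, actions $a=\pm1$ and $\phi(s,a)=as$. Here $n=\Theta(1/\varepsilon)=\Theta(\Psi)$.

**Part (b) for $A<\varepsilon^{-3}$.** Let a state be any list of $A$ vectors in $\mathcal B^d$, and let $\phi(s,a)$ be its $a$-th entry. For $A=2$, use (II). For $A\ge3$, use (I) with $q=\min\{\lfloor(A-1)/2\rfloor,\lfloor c_0/\varepsilon^2\rfloor\}$ and $\beta=1/\sqrt q$, where $T$ consists of the $2q$ signed coordinate vectors. In both cases $n=\Theta(\Psi_A)$.

*Remark.* For Gaussian probes and a positive tolerance, the datasets can be fixed in advance, at the cost of the factor $d$. A Gaussian probe falls in a fixed cone $\{|\langle u,v\rangle|>\|P_Ev\|\}$ with probability at most $\mathbb Ee^{-\|P_Eg\|^2/2}=2^{-n/2}$. It then suffices to take for $\tilde f$ a finite combination that approximates $f$ closely enough on $\mathcal B^d$.

### C.4 Many actions

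Let $A\ge\varepsilon^{-3}$ and $d\ge20(\log A)/\varepsilon^2$, and use the feature map of part (b). Since $\varepsilon\le c$, we may assume that $A$ is large. Put $\tau=\sqrt{\log A}/(42\varepsilon)$, and suppose $k\le(d/20)e^{\tau^2/2}$.

Choose a random subspace $E$ of dimension $n=\lfloor d/4\rfloor\ge d/5$, and standard Gaussian vectors $g_1,\dots,g_{A-1}$ in it. Let $x_i=g_i/\sqrt d$ if this vector lies in $\mathcal B^d$, and let $x_i=0$ otherwise. Call $v_j$ bad if
$$\max_i\langle x_i,v_j\rangle<\tfrac1{14}\sqrt{(\log A)/d}.$$
By (G3), $\|P_Ev_j\|^2\ge1/20$ except with probability $e^{-0.3n}\le A^{-1/\varepsilon^2}$. Given such an $E$, each $x_i$ independently reaches the threshold with probability at least
$$1-\Phi(\sqrt{\log A}/3)-e^{-0.3n}\ge A^{-1/10}.$$
All of them miss it with probability at most $\exp(-A^{9/10}/2)\le A^{-1/\varepsilon^2}$, because $\varepsilon^{-2}\le A^{2/3}$. So some outcome has at most $2kA^{-1/\varepsilon^2}\le d/4$ bad vectors.

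By Lemma C.3, there is a unit vector $u$, orthogonal to $E$ and to the bad vectors, with $\varepsilon|\langle u,v_j\rangle|\le\frac1{14}\sqrt{(\log A)/d}$ for all $j$. The sets
$$K=\{x_1,\dots,x_{A-1},0\},\qquad K'=\{x_1,\dots,x_{A-1},\varepsilon u\}$$
then have equal support functions at every $v_j$. Let each dataset be a single transition from the zero state, with reward $1$ and next feature set $K$ or $K'$. The losses agree on all probes. At $(u,1)$ they are $1$ and $(1+\gamma\varepsilon)^2>1+\varepsilon$. ∎

## D Proof of Theorem 4.3

**Part (a).** Let $\nu$ be the difference of the two empirical distributions. Define
$$F_2(v,v')=\int\langle v,x\rangle_+\langle v',x\rangle_+\,d\nu,\qquad F_1(v,\lambda)=\lambda\int y\,\langle v,x\rangle_+\,d\nu,\qquad F_0=\int y^2\,d\nu .$$
Every network in $\mathcal N_2$ can be written as $\sum_ic_i\langle v_i,x\rangle_+$ with $\|v_i\|=1$ and $\sum_i|c_i|\le1$. Its gap is
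$$\sum_{i,i'}c_ic_{i'}F_2(v_i,v_{i'})-2\sum_ic_iF_1(v_i,1)+F_0 .$$
If the error exceeds $\varepsilon$, then one of $|F_2(v,v')|$, $|F_1(v,1)|$ and $|F_0|$ exceeds $\varepsilon/4$ for some unit vectors $v,v'$. Both $F_2$ and $F_1$ satisfy the hypotheses of Lemma B.1 with $\kappa=\omega=1$. Hence $\max\{\|F_2\|_2,\|F_1\|_2,|F_0|\}\ge e^{-C/\varepsilon}$.

The gap at a random probe is
$$F=\frac2w\sum_{i<i'}\xi_i\xi_{i'}F_2(g_i,g_{i'})-\frac2{\sqrt w}\sum_i\xi_iF_1(g_i,\lambda)+\Big(\frac1w\sum_iF_2(g_i,g_i)+\lambda^2F_0\Big).$$
Distinct monomials in the signs are orthogonal. Given the $g_i$, the last bracket has variance $2F_0^2$. Therefore
$$\mathbb EF^2\ge\|F_2\|_2^2+4\|F_1\|_2^2+2F_0^2\ge e^{-2C/\varepsilon}.$$
The residual $f(x)-\lambda y$ is subgaussian with an absolute constant. We now finish as in Section B.2, with $K=C$, $p=d+1$ and $J=2(|\lambda|+w^{-1/2}\sum_i\|g_i\|)^2$. This $J$ has mean $O(wd)$. ∎

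**Part (b).** Let $t$ be odd. Consider the matrix with entries $\mathrm{sign}\langle x,b\rangle$. Its rows are indexed by $x\in\{\pm1\}^{2t}$. Its columns are indexed by the $b\in\{0,\pm1\}^{2t}$ with exactly one nonzero entry in each of the $t$ consecutive pairs of coordinates. This is the pattern matrix of the majority function. By [15, Theorem 1.4], any matrix within $1/6$ of it entrywise has rank at least $2^{\deg_{1/3}(\mathrm{MAJ}_t)}/49$, where $\deg_{1/3}$ is the approximate degree. That degree is $\Omega(t)$ by [16].

Take the largest odd $t$ with $(2t+1)\varepsilon\le1/6$. Use the inputs $\tilde x=(x,1)/\sqrt{2t+1}$ with labels $0$ and $1$. Suppose that any two distributions on these points with equal means of all $\chi_j$ have error at most $\varepsilon$. By linear programming duality, the loss $\ell_v$ of each unit neuron $v$ is then uniformly within $\varepsilon/2$ of $\mathrm{span}\{1,\chi_1,\dots,\chi_k\}$. Now
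$$\langle v,\tilde x\rangle_+=\tfrac12\big(1+\ell_v(\tilde x,0)-\ell_v(\tilde x,1)\big),$$
so all unit neurons are within $\varepsilon/2$ of one space of dimension at most $k+1$ that contains the constants. Since $\langle x,b\rangle$ is odd,
$$\mathrm{sign}\langle x,b\rangle=(\langle x,b\rangle+1)_+-(\langle x,b\rangle-1)_+-1 .$$
Each ReLU here is a unit neuron in $\tilde x$ times a factor at most $2t+1$. The sign matrix is thus within $1/6$ of a matrix of rank at most $k+1$. This forces $k\ge2^{\Omega(1/\varepsilon)}$. ∎

## E Proof of Theorem 4.4

Put $\eta=\varepsilon/10$ and $t=R/\sigma\ge2$. We first assume the stability condition
$$\mathbb E\sup_{\|u\|\le R}|\bar\ell_z(u+\sigma g)-\bar\ell_z(u)|\le\eta/20\qquad\text{for every }z, \tag{5}$$
and then verify it for each class.

### E.1 A quantile estimates the supremum

For a dataset $D$, write $\bar F=\bar F_{D_{\rm train},D}$ and $M(D)=\max_{\|u\|\le R}|\bar F(u)|$. The next lemma follows the classical proof of Gaussian large deviations [17].

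**Lemma E.1.** *Under (5),*
$$\Pr[\,|\bar F(\sigma g)|\ge M(D)-\eta\,]\ge2\alpha,\qquad\Pr[\,|\bar F(\sigma g)|>M(D)+\eta\,]\le\alpha/2 .$$

*Proof.* Let $G$ be the set of $g$ with $\sup_{\|u\|\le R}|\bar F(u+\sigma g)-\bar F(u)|\le\eta$. By (5) and Markov's inequality, it has probability at least $0.9>\Phi(1)$. Let $u^*$ attain $M(D)$.

On $G+u^*/\sigma$ we have $|\bar F(\sigma g)|\ge M(D)-\eta$. On $G+t\mathcal B$ we have $|\bar F(\sigma g)|\le M(D)+\eta$. By (G1), the first probability in the lemma is at least $1-\Phi(t-1)$ and the second is at most $1-\Phi(t+1)$. Finally, $1-\Phi(x+1)\le\frac12(1-\Phi(x))$ for $x\ge1$. ∎

Since $M(D)\le\mathrm{err}(D_{\rm train},D)$, we can fix $D^*$ of size $m$ with $M^*:=M(D^*)\le\mathrm{OPT}_m+\eta$. By Lemma E.1 and Hoeffding's inequality, $\mathrm{obj}(D^*)\le M^*+\eta$ except with probability $e^{-k\alpha^2/2}$.

Let $\psi(x)$ be $0$ for $|x|\le M^*+2\eta$, be $1$ for $|x|\ge M^*+3\eta$, and be linear in between. If $M(D)\ge M^*+4\eta$, then $\mathbb E\psi(\bar F(\sigma g))\ge2\alpha$. Apply Lemma A.1 with $\Lambda=1/\eta$ and $K=C$. Simultaneously for all such $D$, at least $\alpha k$ probes have $\psi>0$, and so $\mathrm{obj}(D)>M^*+2\eta$.

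The output has objective at most $M^*+2\eta$. Since $1/\alpha$ and $1/\eta$ are $e^{O(t^2)}$, we conclude that with probability $1-\delta$,
$$M(D_{\rm syn})\le\mathrm{OPT}_m+\varepsilon/2,\qquad\text{provided }k\ge e^{Ct^2}\big(p\log2\bar J+\log\tfrac1\delta\big). \tag{6}$$

### E.2 Linear predictors

The clipped loss is a $6$-Lipschitz function of the residual. So the left side of (5) is at most $6\sigma(1+\omega)$, and (5) holds for $\sigma=c\varepsilon/\omega$. We may take $J=6(1+2\sigma\|g\|)$, which has mean $O(\sqrt d)$. Here $M(D)$ is exactly the error, so (6) proves part (a).

### E.3 Deep networks

Let $u=(W_1,\dots,W_L)$ be the weights of a network of hidden width $w$. By the AM–GM inequality and rescaling of layers, the ball $\|u\|^2\le L$ represents exactly the networks of width $w$ in $\mathcal N_L$.

**Stability.** We use a perturbation bound in the style of [24]. Fix a state $s$, and write $g=(G_1,\dots,G_L)$. Put $b_1=\|G_1s\|$ and $b_l=\|G_l\|_{\rm op}$ for $1<l<L$, and let $b_L$ be the largest row norm of $G_L$. These variables are independent, with means at most $b=2\sqrt w+\sqrt{2\log A}$. Induction over the layers gives
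$$\|f_{u+\sigma g}(s)-f_u(s)\|_\infty\le\prod_l(\|W_l\|_F+\sigma b_l)-\prod_l\|W_l\|_F .$$
On the ball, a product of any $L-j$ of the norms $\|W_l\|_F$ is at most $e^{j/2}$, by AM–GM. So the right side is at most $\prod_l(1+2\sigma b_l)-1$, uniformly in $u$. Its mean is at most $4\sigma bL$ when $2\sigma bL\le1$. The left side of (5) is therefore at most $48\sigma bL$. Thus (5) holds for the stated $\sigma$, and
$$t^2=O\big(L^5/\varepsilon^4+L^3(\log A)/\varepsilon^2\big).$$

For Lemma A.1, measure the distance between transitions by the largest change in $s$, $r$ or $s'$, counting a change of action as $1$. Then $p=2d+1+\log A$. We may take $J=15+12\sigma^L\|G_1\|_F\prod_{l\ge2}b_l$, which has mean $O(\sqrt d)$. So (6) holds for the stated $k$.

**Removing the width restriction.** We use Maurey's sampling argument; see [25] for a related version for deep networks.

**Lemma E.2.** *For every $f\in\mathcal N_L$ and every probability measure $\mu$ on $\mathcal B^d$, there is $\tilde f\in\mathcal N_L$ of hidden width $w$ with $\int\|f-\tilde f\|\,d\mu\le L/\sqrt w$.*

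*Proof.* Rescale so that every $\|W_l\|_F\le1$, and treat the hidden layers one at a time. A hidden layer together with its two adjacent matrices computes
$$x\mapsto\sum_ic_i\,y_i\langle v_i,x\rangle_+ ,$$
with unit vectors $y_i,v_i$ and coefficients $c_i\ge0$. By Cauchy–Schwarz, $S=\sum_ic_i\le1$. If $S=0$, the network is zero.

Otherwise sample $w$ indices independently with probabilities $c_i/S$, and give each the coefficient $S/w$. The new layer can be realized with both matrices of Frobenius norm $\sqrt S\le1$. For $\|x\|\le1$ it is unbiased, with mean squared error at most $1/w$. Its inputs have norm at most $1$, and the later layers are $1$-Lipschitz. So some outcome changes the network by at most $1/\sqrt w$ in $L^1(\mu)$. The widths of the other hidden layers are unchanged. Summing over the layers proves the lemma. ∎

Let $\mu$ be the average of the four empirical distributions of $s$ and $s'$ in $D_{\rm train}$ and $D_{\rm syn}$. Replacing $f$ by $\tilde f$ changes the gap by at most $24\int\|f-\tilde f\|\,d\mu\le\varepsilon/2$. Hence $\mathrm{err}(D_{\rm train},D_{\rm syn})\le M(D_{\rm syn})+\varepsilon/2$. Together with (6), this proves part (b). ∎
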